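# Minimax estimation of the difference of regression functions for mixtures with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract** A two-component mixture of nonparametric regressions with known varying concentrations is considered. The target is the difference of the two regression functions at an interior or boundary point. The difference is $\gamma$-smooth, the regression functions are only $\alpha$-smooth, $\alpha\le\gamma$, and the local share of the first component is $\beta$-smooth. The regressor densities and the average concentrations are bounded away from zero, and the pooled regressor density is $\max(\alpha,\beta)$-smooth. The errors have bounded conditional variance and may depend on the regressor. Under these assumptions the minimax rate is found in every dimension, however close to singular the Gram matrix of the concentrations is. The rate is the largest of three terms. For a well-conditioned Gram matrix it reduces to the rate known for observed labels. The third term matters only when the concentrations vary weakly. It is absent from the minimax rate for testing equality of the regression functions, which is also found.

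**Keywords** Nonparametric regression, mixture with varying concentrations, minimax rate, heterogeneous effect, U-statistic

## 1 Introduction

In survey and medical data the subpopulation of a subject is often not recorded, although the probability of belonging to it is known and changes from subject to subject. Such data are described by mixtures with varying concentrations (MVC) [12]. Optimal estimation of component densities is studied in [5], and testing with ill-conditioned concentrations in [1]. For nonparametric regression, Dychko and Maiboroda [4] modified the Nadaraya–Watson estimator. Horbunov and Maiboroda [7] proved consistency of a modified local linear estimator, assuming that the Gram determinant $\det\mathbf\Gamma_n$ of the concentrations stays away from zero. They discuss the boundary effect further in [8].

These estimators treat one component at a time. A mixture is often fitted in order to compare the components at equal values of the regressor, and the difference of two regression functions can be much smoother than either of them. When the labels are observed, this difference is the conditional average treatment effect. After the work of Robins et al. [14, 15] and Gao and Han [6], its minimax rate was found by Kennedy, Balakrishnan, Robins and Wasserman [10], under conditions on the regressor density. In dimension $d$ it is

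$$\max\Big\{n^{-1/(2+d/\gamma)},\ n^{-2/(2+d/\gamma+d/(\alpha+\beta))}\Big\},\tag{1}$$

where $\gamma$, $\alpha$ and $\beta$ are the smoothness orders of the difference, the baseline regression and the propensity score. The role of the smoothness of the regressor density is studied by Hou and Li [9].

This paper solves the problem with hidden labels, for two components and under the smoothness and overlap assumptions of Theorem 1. Put $N=n\det\mathbf\Gamma_n$ and $\alpha^*=\max(\alpha,\beta)$. The minimax rate is the largest of

$$r_1=N^{-\frac1{2+d/\gamma}},\qquad r_2=(nN)^{-\frac1{2+d/\gamma+d/(\alpha+\beta)}},\qquad r_3=N^{-\frac2{d/\gamma+(d+4\beta)/(\alpha^*+\beta)}}.\tag{2}$$

The rate for testing that the difference vanishes is $\max(r_1,r_2)$. For $N\asymp n$ both rates equal (1), so hidden labels cost only a constant factor. For weakly varying concentrations, measuring the difference can be harder than detecting it by a power of $N$. To our knowledge these rates have not been obtained before for hidden labels, and $r_3$ has no counterpart in the labelled theory.

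Section 2 describes the model and Section 3 constructs the estimator. The theorems are stated and proved in Section 4. Section 5 treats special cases, including well-conditioned mixtures with more than two components. Section 6 concludes.

## 2 Regression mixture

We observe independent pairs $(X_j,Y_j)\in[0,1]^d\times\mathbb R$, $1\le j\le n$. The label $\kappa_j\in\{1,2\}$ is hidden, and the concentration $p_j=\mathbf P(\kappa_j=1)$ is known. Given $\kappa_j=m$, the law of $(X_j,Y_j)$ does not depend on $j$, and $X_j$ has an unknown density $f^{(m)}$. The regression model is

$$Y_j=g^{(\kappa_j)}(X_j)+\varepsilon_j,\qquad \mathbf E[\varepsilon_j\mid X_j,\kappa_j]=0.$$

Unlike [7], we do not require the errors to be independent of the regressor. In particular, binary responses are allowed.

Let $\bar p=n^{-1}\sum_jp_j$. The Gram matrix $\mathbf\Gamma_n$ of the vectors $(p_j)$ and $(1-p_j)$ is taken with respect to the averaged inner product. A direct calculation gives

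$$N=n\det\mathbf\Gamma_n=\sum_{j=1}^n(p_j-\bar p)^2\le n/4 .$$

We parametrize the model by

$$g=g^{(2)},\qquad \tau=g^{(1)}-g^{(2)},\qquad f=\bar pf^{(1)}+(1-\bar p)f^{(2)},\qquad \pi=\bar pf^{(1)}/f .$$

Here $f$ is the regressor density of the pooled sample and $\pi(x)$ is the share of the first component at $x$. The aim is to estimate $\tau(x_0)$.

For $0<\nu<\infty$, the Hölder ball $H^\nu(L)$ consists of the functions on $[0,1]^d$ whose derivatives up to order $\lceil\nu\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder with exponent $\nu-\lceil\nu\rceil+1$ and constant $L$. By convention $H^\infty(L)$ is the set of *constants* in $[-L,L]$, and $1/\infty=0$.

## 3 Estimators

### 3.1 The minimax weighting coefficients

Up to the factor $\bar p$, the minimax coefficients [12] of the first component are

$$A_j=\bar p+\bar p(1-\bar p)\frac nN(p_j-\bar p).$$

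They satisfy $n^{-1}\sum A_jp_j=\bar p$, $\sum A_j(1-p_j)=0$ and $\sum A_j^2\le n^2/N$. Along with $f$, consider

$$u=\pi f,\qquad v=gf+\tau u,\qquad w=(g+\tau)u .$$

To each of these four functions we attach an observable mark and an effective sample size.

| $z$ | $f$ | $v$ | $u$ | $w$ |
|---|---|---|---|---|
| mark $Z_j(z)$ | $1$ | $Y_j$ | $A_j$ | $A_jY_j$ |
| size $n(z)$ | $n$ | $n$ | $N$ | $N$ |

For every bounded $\varphi$,

$$\mathbf E\,\frac1n\sum_{j=1}^nZ_j(z)\varphi(X_j)=\int\varphi z\,dx.\tag{3}$$

The estimator rests on an identity from which the rough function $g$ has disappeared. For any function $t$,

$$(w-tu)f-u(v-tu)=(\tau-t)\,u(f-u).\tag{4}$$

### 3.2 Local pair statistics

Let $r=\max(r_1,r_2,r_3)$. If $r\ge1$, the estimator is defined to be zero. Otherwise put $h=r^{1/\gamma}$ and choose a cube $Q\subset[0,1]^d$ with side $h$ that contains $x_0$. Write

$$\|F\|=\sup_Q|F|,\qquad (F,G)=h^{-d}\int_QFG\,dx,\qquad \|F\|_2=(F,F)^{1/2}.$$

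Let $\mathcal P_l$ be the space of polynomials of degree at most $l$. Put $k=\lceil\gamma\rceil-1$, with $k=0$ for $\gamma=\infty$.

A *scale* is a number $s=h2^{-l}$, $l=0,1,\dots$. Let $\lfloor x\rfloor_h$ be the largest scale not exceeding $x$. Divide $Q$ into cubes with side $s$, and let $\Pi_s$ be the orthogonal projection on the piecewise polynomials of degree at most $4k+\lceil\alpha^*\rceil$. Its kernel $K_s(x,x')$ with respect to Lebesgue measure is bounded by $Cs^{-d}$ and vanishes unless $x$ and $x'$ lie in the same cell.

For polynomials $P,P'$ and $z,z'\in\{f,u,v,w\}$, we estimate $(Pz,\Pi_s(P'z'))$ by

$$[Pz,P'z']_s=\frac1{n^2h^d}\sum_{i\ne j}Z_i(z)Z_j(z')P(X_i)P'(X_j)K_s(X_i,X_j).$$

The bracket is extended bilinearly to formal sums such as $v-tu$. Projection statistics of this kind go back to [11, 14].

### 3.3 The estimator of the difference

Put

$$\delta=\lfloor r^{1/(\alpha+\beta)}\rfloor_h,\qquad \delta'=\lfloor r^{1/(\alpha^*+\beta)}\rfloor_h,\qquad \rho=(N^2h^d\delta'^d)^{-1/2}.$$

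Let $\mathcal T$ be a finite $r$-net, in the norm $\|\cdot\|$, of the set $\{t\in\mathcal P_k:\|t\|\le L+1\}$. A sample version of (4), tested against a polynomial $\varphi$, is

$$\hat\Psi_s(t,\varphi)=[\varphi(w-tu),f]_\delta-[\varphi u,v]_\delta+[\varphi u,tu]_s.\tag{5}$$

Only the last term carries the large weights $A_j$ in both arguments. For $s=\delta'$ it adds noise of order $\rho\|t\|$. Call $t$ *large* if $\alpha>\beta$ and $\rho\|t\|>r$.

For large $t$ this noise has to be removed. If $t$ is close to $\tau$, then $e=v-tu$ is close to $gf$, which is smoother than $u$. The fine-scale part of $e^2$ therefore has a small mean, but it contains the same noisy term. We subtract it. With $s(t)=\lfloor(r\|t\|)^{1/(2\alpha)}\rfloor_h$, define

$$\hat\Psi^*(t,\psi)=\hat\Psi_\delta(t,\psi t)-[\psi e,e]_\delta+[\psi e,e]_{s(t)}.\tag{6}$$

The term $[\psi tu,tu]_\delta$ cancels exactly in (6). Now set

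$$\hat S(t)=\sup_{\varphi\in\mathcal P_k,\ \|\varphi\|\le1}|\hat\Psi_{\delta'}(t,\varphi)|,\qquad \hat S^*(t)=\sup_{\psi\in\mathcal P_{2k},\ \|\psi\|\le1}|\hat\Psi^*(t,\psi)|,$$

$$J(t)=\frac{\hat S(t)}{r+\rho\|t\|}+\mathbf 1\{t\text{ is large}\}\,\frac{\hat S^*(t)}{r\|t\|}.$$

Let $\hat t$ minimize $J$ over $\mathcal T$. The estimator is $\hat\tau_n=\hat t(x_0)$.

## 4 Minimax rates

**Theorem 1.** *Let $d\ge1$, $x_0\in[0,1]^d$, $\alpha,\beta\in(0,\infty)$, $\alpha\le\gamma\le\infty$, $L\ge2$ and $0<c_0\le1/4$. Let the concentrations be any numbers with $2c_0\le\bar p\le1-2c_0$ and $N>0$. Denote by $\mathcal M$ the class of models of Section 2 in which:*

1. *$g\in H^\alpha(L)$ and $\tau\in H^\gamma(L)$;*
2. *$\pi\in H^\beta(L)$ and $c_0\le\pi\le1-c_0$;*
3. *$f\in H^{\alpha^*}(L)$ and $f\ge c_0$;*
4. *$\mathbf E[\varepsilon_j^2\mid X_j,\kappa_j]\le L$.*

*Then, with $r=\max(r_1,r_2,r_3)$, for every $\eta\in(0,1)$,*

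$$\sup_{\mathcal M}\mathbf P\{|\hat\tau_n-\tau(x_0)|>C_\eta r\}\le\eta,$$

*whereas every estimator $\tilde\tau$ satisfies*

$$\sup_{\mathcal M}\mathbf P\{|\tilde\tau-\tau(x_0)|\ge c\min(r,1)\}\ge1/4 .$$

*The constant $c>0$ depends only on $d,\alpha,\beta,\gamma,L,c_0$, and $C_\eta$ depends only on these and $\eta$.*

**Theorem 2.** *Under the same assumptions put $r^\circ=\max(r_1,r_2)$. Within $\mathcal M$, consider testing $\tau\equiv0$ against $|\tau(x_0)|\ge\Delta$. If $\Delta\ge C_\eta r^\circ$, there is a test whose two maximal error probabilities are at most $\eta$. If $\Delta\le c\min(r^\circ,1)$, their sum is at least $1/2$ for every test.*

**Remarks.**

1. The term $r_1$ is the usual rate for a $\gamma$-smooth function and $N$ observations. The term $r_2$ comes from pairs of observations in which only one member has to carry information on the labels. The term $r_3$ comes from the unknown factor $u(f-u)$ in (4), which a test does not need to know.
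2. The constants do not depend on $x_0$, so the rates have no boundary effect.
3. If $\alpha\le\beta$, Assumptions 2 and 3 say, up to constants, that $f^{(1)}$ and $f^{(2)}$ are $\beta$-smooth and bounded away from zero. If $\alpha>\beta$, Assumption 3 is an additional restriction. The lower bounds hold even when $f\equiv1$ is known.
4. The upper bounds cover errors independent of the regressor, as in [7]. The lower bounds use binary responses and are not claimed for that smaller model.

Below, $c$ and $C$ denote positive constants with the same dependence as $c$ in Theorem 1.

### 4.1 Proof of the upper bounds

The error of $\hat\tau_n$ is at most $2L+1$. Hence, by enlarging $C_\eta$, we may assume that $r$ is smaller than any given constant depending on $\eta$. In particular $N\ge1$.

**Lemma 1.** *For every scale $s$ and all $z,z'\in\{f,u,v,w\}$,*

$$\mathbf E\sup_{P,P'}\big|[Pz,P'z']_s-(Pz,\Pi_s(P'z'))\big|^2\le\frac C{h^d}\Big(\frac1{n(z)}+\frac1{n(z')}+\frac1{n(z)n(z')s^d}\Big),$$

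*where the supremum is over $P,P'\in\mathcal P_{4k}$ with $\|P\|,\|P'\|\le1$.*

**Proof.** Expanding in the monomials of $(x-x_0)/h$, we see that it suffices to treat fixed $P,P'$. Each $X_j$ has a density bounded by $C$, and $\mathbf E[Y_j^2\mid X_j]\le C$. Let $c_j$ be $1$ for $z\in\{f,v\}$ and $|A_j|$ otherwise, and define $c_j'$ in the same way for $z'$. Then $\sum c_j^2\le n^2/n(z)$ and $\sum c_j'^2\le n^2/n(z')$. Let $H_{ij}$ be the summand in the bracket.

If diagonal terms are added, computed from two independent copies of the $j$-th observation, the expectation becomes exactly $(Pz,\Pi_s(P'z'))$ by (3). So the bias is at most

$$Cn^{-2}\sum_j c_jc_j'\le C(n(z)n(z'))^{-1/2}.$$

For the variance we use the Hoeffding decomposition. By (3),

$$\frac1n\sum_{j\ne i}\mathbf E[H_{ij}\mid X_i,Y_i]=Z_i(z)P(X_i)\mathbf 1_Q(X_i)\big\{\Pi_s(P'z')(X_i)+O(c_i'/n)\big\}.$$

The expression in braces is bounded, since $c_i'/n\le1$. These linear terms thus contribute at most $C/(n(z)h^d)$, and those in the second argument at most $C/(n(z')h^d)$. The degenerate terms are uncorrelated unless they have the same unordered pair of indices. Since $\mathbf EH_{ij}^2\le Cc_i^2c_j'^2h^ds^{-d}$, they contribute at most $C/(n(z)n(z')h^ds^d)$. □

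*Step 1: relations between the scales.* The inequalities $r\ge r_i$, $i=1,2,3$, read

$$Nh^dr^2\ge1,\qquad nNh^dr^{2+d/(\alpha+\beta)}\ge1,\qquad N^2h^dr^{(d+4\beta)/(\alpha^*+\beta)}\ge1.\tag{7}$$

A scale $\lfloor x\rfloor_h$ either exceeds $x/2$ or equals $h$. In the latter case we use $N^2h^{2d}\ge r^{-4}$. In both cases (7) gives

$$\frac1{Nh^d}+\frac1{nNh^d\delta^d}\le Cr^2,\qquad \rho\le Cr^{2\beta/(\alpha^*+\beta)}.\tag{8}$$

In particular $\rho\to0$ as $r\to0$, and $\rho\le Cr$ if $\alpha\le\beta$.

Let $t\in\mathcal T$ be large and $T=\|t\|$. We claim that

$$\delta\le Cs(t),\quad r^2+\delta^{2\alpha}+s(t)^{2\alpha}\le CrT,\quad \frac Nn\le CT^2,\quad \frac{T^2}{N^2h^ds(t)^d}\le Cr^2.\tag{9}$$

Here $\alpha>\beta$, so $\delta'=\delta$. By (8), $T>r/\rho\ge cT_*$, where $T_*=r^{(\alpha-\beta)/(\alpha+\beta)}$. Thus $rT\ge cr^{2\alpha/(\alpha+\beta)}$, which gives the first two claims. The third follows from $T^2>r^2N^2h^d\delta^d\ge cN/n$.

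The fourth claim is clear if $s(t)=h$. Otherwise we need a positive lower bound for

$$r^2N^2h^d(rT)^{d/(2\alpha)}T^{-2},\qquad cT_*\le T\le L+1.$$

If $\alpha\le d/4$, this is a nondecreasing power of $T$. Its value at $T_*$ is at least $1$ by the last inequality in (7). If $\alpha>d/4$, it is a decreasing power of $T$, and its value at $T=1$ is at least $N^2h^{2d}r^4\ge1$. This proves (9).

*Step 2: random errors.* By Taylor's formula there is a nonrandom $t_0\in\mathcal T$ with $\|\tau-t_0\|\le Cr$. Define $\Psi_s,\Psi^*,S,S^*$ by replacing each bracket $[F,G]_s$ with $(F,\Pi_sG)$. We show that there is a random variable $\xi\ge0$ with $\mathbf E\xi^2\le C$ such that

$$|\hat S(t)-S(t)|\le\xi(r+\rho\|t\|)\quad\text{for all }t\in\mathcal T,\tag{10}$$

$$|\hat S^*(t)-S^*(t)|\le\xi r\|t\|\quad\text{for all large }t\in\mathcal T\text{ with }\tfrac12\|t_0\|\le\|t\|\le2\|t_0\|.\tag{11}$$

By the *error* of a bracket we mean the square root of the left side in Lemma 1. The brackets of types $(w,f)$, $(u,f)$ and $(u,v)$ at scale $\delta$ have error at most $Cr$, by (8). The bracket of type $(u,u)$ at scale $\delta'$ has error at most $C(r+\rho)$ and enters (5) with the factor $\|t\|$. This gives (10).

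In (11) the values of $T=\|t\|$ differ by at most a factor of four, so $s(t)$ takes boundedly many values. After the cancellation, (6) contains three kinds of terms.

- Brackets with one argument in $\{u,w\}$ and one in $\{f,v\}$, at scales at least $c\delta$. They have a factor at most $CT$ and error at most $Cr$.
- Brackets of type $(v,v)$, at scales at least $c\delta$. Their error is at most $Cr\sqrt{N/n}\le CrT$, by (8) and (9).
- The bracket of type $(u,u)$ at scale $s(t)$. It has a factor at most $T^2$ and error at most $C(r+r/T)$, by (9).

Summing these boundedly many terms gives (11).

*Step 3: deterministic terms.* Let $P\in\mathcal P_{4k}$ and $F\in H^\nu(C)$ with $\nu\le\alpha^*$. Multiplying the Taylor polynomial of $F$ on each cell by $P$, we obtain

$$\|(I-\Pi_s)(PF)\|_2\le C\|P\|s^\nu.\tag{12}$$

We also use the identity

$$(F,G)-(F,\Pi_sG)=\big((I-\Pi_s)F,(I-\Pi_s)G\big).\tag{13}$$

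The functions $f$, $u$, $gf$ and $gu$ have bounded Hölder norms of orders $\alpha^*$, $\beta$, $\alpha$ and $\min(\alpha,\beta)$, respectively.

Put $D=t_0-t$. Then

$$w-tu=gu+Du+(\tau-t_0)u,\qquad v-tu=gf+Du+(\tau-t_0)u.$$

Insert these in $\Psi_\delta(t,\varphi)$, where $\varphi\in\mathcal P_{3k}$ and $\|\varphi\|\le1$. The terms with $\tau-t_0$ are $O(r)$. By (12) and (13), both $(\varphi gu,\Pi_\delta f)$ and $(\varphi u,\Pi_\delta(gf))$ equal $(\varphi,guf)+O(\delta^{\alpha+\beta})$, so their difference is $O(r)$. The terms with $D$ equal $(\varphi D,u(f-u))+O(\delta^{2\beta}\|D\|)$. Therefore, for every $\varphi\in\mathcal P_{3k}$,

$$\big|\Psi_\delta(t,\varphi)-(\varphi D,u(f-u))\big|\le C\|\varphi\|\big(r+\delta^{2\beta}\|D\|\big).\tag{14}$$

The same bound holds for $\Psi_{\delta'}$. Indeed, $\delta'\ne\delta$ only if $\alpha<\beta$, and then the change is at most $C\|\varphi\|\delta'^{2\beta}\le C\|\varphi\|r$.

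We have $u(f-u)\ge c$, and norms on $\mathcal P_k$ are equivalent. Taking $\varphi=D/\|D\|$ gives, for small $r$,

$$S(t)\ge c\|D\|-Cr,\qquad S(t_0)\le Cr.\tag{15}$$

Now let $t$ be large, $\psi\in\mathcal P_{2k}$ and $\|\psi\|\le1$. Since $\|e-gf\|\le C(r+\|D\|)$, relations (12), (13) and (9) give

$$\big|(\psi e,(\Pi_\delta-\Pi_{s(t)})e)\big|\le C\big(\delta^{2\alpha}+s(t)^{2\alpha}+r^2+\|D\|^2\big)\le C\big(r\|t\|+\|D\|^2\big).$$

A product of nonzero polynomials is nonzero, so compactness yields $\|tD\|_2\ge c\|t\|\|D\|$. Apply (14) with $\varphi=\psi t$ and $\psi=tD/(\|t\|\|D\|)$. For small $r$ we get

$$S^*(t)\ge c\|t\|\|D\|-C\big(r\|t\|+\|D\|^2\big).\tag{16}$$

The same bounds with $D=0$ and arbitrary $\psi$ show that $S^*(t_0)\le Cr\|t_0\|$ if $t_0$ is large.

*Step 4: conclusion.* Choose $B\ge1$ such that $\mathbf P\{\xi>B\}\le\eta$, and work on the event $\xi\le B$. By the preceding bounds, $J(\hat t)\le J(t_0)\le CB$. Put $T=\|\hat t\|$ and $D=t_0-\hat t$. Then (10) and (15) give

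$$\|D\|\le CB(r+\rho T).$$

If $\hat t$ is not large, then $\rho T\le Cr$, and so $\|D\|\le CBr$.

If $\hat t$ is large, then $\|D\|\le CB\rho T$. For small $r$ this is at most $T/2$, so (11) applies to $\hat t$. Together with (16) it gives

$$cT\|D\|\le CBrT+CB\rho\,T\|D\|.$$

For small $r$ the last term is absorbed in the left side, and again $\|D\|\le CBr$. Since $|t_0(x_0)-\tau(x_0)|\le Cr$, the upper bound of Theorem 1 follows.

For Theorem 2, repeat the construction with $r^\circ$ in place of $r$, and use the statistic $\hat S(0)$. At $t=0$ the last term of (5) vanishes, so only the first inequality in (8) is needed, and it does not use $r_3$. Thus $|\hat S(0)-S(0)|\le\xi r^\circ$. By (14), $S(0)\le Cr^\circ$ if $\tau\equiv0$, and $S(0)\ge c|\tau(x_0)|-Cr^\circ$ in general. The test rejects when $\hat S(0)$ exceeds a large multiple of $r^\circ$. If $r^\circ$ is not small, the alternative is empty for large $C_\eta$, and we never reject. □

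### 4.2 Proof of the lower bounds

For each term in (2) we construct two priors on $\mathcal M$ with the following properties. Under each prior $\tau$ is nonrandom, and the two values of $\tau(x_0)$ differ by a constant multiple of that term. The two mixed laws of the sample are within total variation distance $1/2$. The claims then follow from Le Cam's two-point argument. In the first two constructions one prior has $\tau\equiv0$, which proves the lower bound of Theorem 2.

Random-sign priors are classical for quadratic functionals [2, 3]. Correlated perturbations of two nuisance functions come from [15, 10], and the division of a sparse design into clusters is used in [16].

*The submodel.* Take $f\equiv1$, responses $Y_j=\pm1$, and

$$\pi=\bar p+\theta,\qquad g=\mu-\tau\pi,\qquad \int\theta\,dx=0,$$

with small functions $\theta,\mu,\tau$. Let $b_j=(p_j-\bar p)/(\bar p(1-\bar p))$, so that $|b_j|\le C$ and $\sum b_j^2\le CN$. With respect to the uniform law on $[0,1]^d\times\{-1,1\}$, the $j$-th observation has density

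$$\begin{aligned}q_j&=\frac{p_j}{\bar p}\,\pi\big(1+y(g+\tau)\big)+\frac{1-p_j}{1-\bar p}(1-\pi)(1+yg)\\&=(1+y\mu)(1+b_j\theta)+b_jy\,\tau\pi(1-\pi).\end{aligned}\tag{17}$$

All amplitudes below contain a small constant $\omega$, chosen last. The constants $C$ do not depend on it. For small $\omega$, both $q_j$ and $1+b_j\theta$ lie in $[1/2,2]$.

Fix a smooth $\phi\ge0$ supported in $(-1,1)^d$ with $\sum_{l\in\mathbb Z^d}\phi(x-l)^2=1$. Then $\phi(0)=1$. In each construction $r$ denotes the rate under consideration and $h=r^{1/\gamma}$. For $\gamma<\infty$ and $h<1/4$ put

$$W(x)=\sum_{l\in\mathbb Z^d}\phi\big((x-x_0-l/2)/h\big).$$

For $\gamma=\infty$ put $W\equiv1$. In both cases $W(x_0)=1$, and the support of $W$ in the unit cube has volume at most $Ch^d$.

For $\delta=1/(2K)$ with an integer $K\ge2$, define

$$\Lambda(x)=\sum_{l\in\mathbb Z^d}\lambda_l\,\phi(x/\delta-l).$$

Here $\lambda_l$, $l\in\{0,\dots,K-1\}^d$, are independent symmetric signs, extended by $\lambda_{l+Ke_i}=-\lambda_l$. Then $\mathbf E\Lambda(x)=0$ and $\mathbf E\Lambda(x)^2=1$ for every $x$. A shift by $e_1/2$ changes the sign of $W\Lambda$, so $\int_{[0,1]^d}W\Lambda\,dx=0$.

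Membership in $\mathcal M$ is checked by the following fact. If the derivatives of each order $i\le\lceil\nu\rceil$ of a function are bounded by $As^{-i}$, $s\le1$, then its Hölder norm of order $\nu$ is at most $CAs^{-\nu}$.

*The term $r_1$.* Let $r=\min(r_1,r_*)$, where $r_*$ is a small constant. Take $\theta=\mu=0$ and compare $\tau\equiv0$ with $\tau=\omega rW$. Since $\gamma\ge\alpha$, both models belong to $\mathcal M$. By (17), their chi-square divergence is at most

$$\exp(CN\omega^2r^2h^d)-1\le e^{C\omega^2}-1.$$

This settles the case of bounded $N$. From now on $N$ is large, so all $r_i$ are small. We need to treat $r_2$ and $r_3$ only when they are at least $r_1$. In that case $Nh^dr^2\ge1$.

*The term $r_2$.* Let $r=r_2\ge r_1$, and let $\delta$ be the largest number $1/(2K)$ not exceeding $\omega r^{1/(\alpha+\beta)}$. Since $nr^{d/(\alpha+\beta)}=(Nh^dr^2)^{-1}\le1$, we have $n\delta^d\le\omega^d$ and $\delta\le h$. Put $a=\omega\delta^\beta$, $a'=\omega\delta^\alpha$ and

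$$\theta=aW\Lambda,\qquad \mu=a'W\Lambda'.$$

Under prior 0, the field $\Lambda'$ is an independent copy of $\Lambda$, and $\tau\equiv0$. Under prior 1,

$$\Lambda'=\Lambda,\qquad \tau=-\frac{aa'W^2}{\bar p(1-\bar p)-a^2W^2}.$$

The derivatives of order $i$ of $\theta$, $g$ and $\tau$ are bounded by $Ca\delta^{-i}$, $Ca'\delta^{-i}$ and $Caa'h^{-i}$, respectively, and $\tau$ is constant if $\gamma=\infty$. So all these models belong to $\mathcal M$. The values of $\tau(x_0)$ differ by at least $aa'\ge c\,\omega^{2+\alpha+\beta}r$.

Given the signs, $X_j$ has density $1+b_j\theta$. Hence $(X_1,\dots,X_n)$ has the same law under both priors. Join two indices if their regressors lie in the support of $W$ and are at sup-distance less than $2\delta$ modulo $\frac12\mathbb Z^d$. Different connected components $I$ of this graph involve disjoint sets of independent signs. The mixed density under prior $i$ therefore factorizes into the terms

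$$L_{i,I}=\mathbf E_i\prod_{j\in I}q_j(x_j,y_j),$$

and given the regressors, the responses in different components are independent.

For a single observation, $\mathbf E_0q_j=1$ and

$$\mathbf E_1q_j=1+b_jy\big\{aa'W^2+\tau\,(\bar p(1-\bar p)-a^2W^2)\big\}=1.$$

So components of size one contribute nothing. For $|I|=\ell\ge2$, put

$$F=\prod_{j\in I}\big(1+y_j\mu(x_j)\big),\qquad G=\prod_{j\in I}\big(1+b_j\theta(x_j)\big).$$

By (17), $\prod_Iq_j$ differs from $FG$ by at most $C^\ell aa'\sum_I|b_j|$. Moreover, $\mathbf E_1FG-\mathbf E_0FG=\mathbf{Cov}_1(F,G)$, where $|F-1|\le C^\ell a'$ and $|G-1|\le C^\ell a\sum_I|b_j|$. Thus

$$|L_{1,I}-L_{0,I}|\le C^\ell aa'\sum_{j\in I}|b_j|.$$

Both $L_{0,I}$ and the common normalizing factor $\mathbf EG$ are at least $2^{-\ell}$. So the conditional chi-square divergence on $I$, and hence the Kullback–Leibler divergence, is at most $C^\ell(aa')^2\sum_Ib_j^2$.

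Given the signs, the regressors are independent with densities at most $2$. Counting spanning trees, we see that the probability that $j$ lies in a component of size $\ell\ge2$ is at most

$$Ch^d\binom{n-1}{\ell-1}\ell^{\ell-2}(C\delta^d)^{\ell-1}\le Ch^d(Cn\delta^d)^{\ell-1}.$$

Since $n\delta^d\le\omega^d$, the sum over $\ell$ converges geometrically for small $\omega$. The Kullback–Leibler divergence of the mixed laws is therefore at most

$$C(aa')^2Nh^d\,n\delta^d\le C\omega^4\,nNh^dr^{2+d/(\alpha+\beta)}=C\omega^4 .$$

*The term $r_3$.* Let $r=r_3\ge r_1$ and $\delta_*=r^{1/(\alpha^*+\beta)}$, so that $N^2h^d\delta_*^{d+4\beta}=1$. Since $\delta_*^{4\beta}\ge r^2$, we get $N\delta_*^d\le1$, and so $\delta_*\le h$. Let $\delta$ be the largest number $1/(2K)$ not exceeding $\delta_*$. Put

$$a=\omega\delta^\beta,\qquad T=\omega\delta^{\alpha^*-\beta},\qquad \mu=0.$$

The first hypothesis is the single model

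$$\theta=0,\qquad \tau=T\Big(1-\frac{a^2W^2}{\bar p(1-\bar p)}\Big).$$

The second is the prior with $\theta=aW\Lambda$ and $\tau\equiv T$. The first model belongs to $\mathcal M$ because $Ta^2\le\omega^3r$ and $\gamma\ge\alpha$. The others belong to $\mathcal M$ because the nonconstant part $-T\theta$ of $g$ has amplitude $Ta\le\omega^2\delta^\alpha$. The values of $\tau(x_0)$ differ by at least $Ta^2\ge c\,\omega^3r$.

Let $q_j^0$ and $q_j^\lambda$ be the corresponding densities. By (17), $q_j^\lambda-q_j^0=b_jR_\lambda$, where

$$R_\lambda=\theta+yT\big\{(1-2\bar p)\theta-(\theta^2-a^2W^2)\big\}.$$

At each point $\mathbf ER_\lambda=0$ and $|R_\lambda|\le Ca$. If $\lambda'$ is an independent copy of $\lambda$, the chi-square divergence satisfies

$$1+\chi^2=\mathbf E\prod_{j=1}^n\Big(1+b_j^2\int\frac{R_\lambda R_{\lambda'}}{q_j^0}\Big)\le\mathbf Ee^V,\qquad V=\sum_{j=1}^nb_j^2\int\frac{R_\lambda R_{\lambda'}}{q_j^0}.$$

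The variable $V$ has mean zero and depends on at most $C(h/\delta)^d$ independent signs. Changing one sign changes it by at most $CNa^2\delta^d$. The bounded differences inequality [13] states that $\mathbf Ee^{V-\mathbf EV}\le\exp(\sum_i d_i^2/8)$ if changing the $i$-th independent argument changes $V$ by at most $d_i$. Hence

$$1+\chi^2\le\exp(CN^2a^4\delta^dh^d)\le e^{C\omega^4}.$$

For small $\omega$, the total variation distance is at most $1/2$ in all three constructions. This completes the proofs of Theorems 1 and 2. □

When $\alpha>\beta$, the least favourable difference in the last construction has the intermediate size $r^{(\alpha-\beta)/(\alpha+\beta)}$. It is just small enough for the baseline $g$ to hide the oscillations of $\pi$ from the pooled sample.

## 5 Special cases

### 5.1 Well-conditioned mixtures with any number of components

**Corollary 1.** *Consider a mixture of $M\ge2$ components with concentrations $p_j^m$ and $\det\mathbf\Gamma_n\ge c_0$. Let the first two components satisfy Assumptions 1–4, with $1/2$ in place of $\bar p$ in the definitions of $f$ and $\pi$. For the other components assume only that the regressor density and $\mathbf E[Y^2\mid X]$ are bounded by $L$. Then the conclusions of Theorems 1 and 2 hold with the rate (1), for the estimator modified as in the proof and with constants depending also on $M$.*

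**Proof.** The minimax coefficients $(a_j^1,\dots,a_j^M)=(p_j^1,\dots,p_j^M)\mathbf\Gamma_n^{-1}$ are bounded [7]. Use the marks

$$Z_j(f)=\tfrac12(a_j^1+a_j^2),\qquad Z_j(u)=\tfrac12a_j^1,\qquad Z_j(v)=Z_j(f)Y_j,\qquad Z_j(w)=Z_j(u)Y_j.$$

Then (3) holds, and Lemma 1 holds with all sizes equal to $n$. So Section 4.1 applies with $N=n$. In this case $r_3\le r_2$, and $\max(r_1,r_2)$ is (1).

For the lower bounds, give the other components the uniform law on $[0,1]^d\times\{-1,1\}$. The sample is then a known randomization of a two-component sample with concentrations $p_j^1/(p_j^1+p_j^2)$, where $0/0$ is read as $1/2$. Section 4.2 uses the concentrations only through $|b_j|\le C$, $\sum b_j^2\le CN$ and $N\le n$. These hold with $\bar p=1/2$ and $N=n$. □

### 5.2 A constant difference

For $\gamma=\infty$ the two regression functions differ by an unknown constant. Comparing the terms in (2) gives the following statement.

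**Corollary 2.** *Under the assumptions of Theorem 1, let $\gamma=\infty$ and $N\to\infty$. The difference can be estimated at the rate $N^{-1/2}$, uniformly over $\mathcal M$, if and only if*

$$\max(\alpha,\beta)\ge d/4\qquad\text{and}\qquad N^{d/(2(\alpha+\beta))}=O(n).$$

For $N\asymp n$ this is the condition $\alpha+\beta\ge d/2$ familiar from [14, 15]. A large pooled sample weakens it to $\max(\alpha,\beta)\ge d/4$, and no further.

Weak variation occurs, for example, when $p_j=1/2\pm\epsilon_n$ in equal proportions, so that $N=n\epsilon_n^2$. It also occurs when a few labelled subjects, equally many from each component, are added to a large sample with $p_j=1/2$. Table 1 shows the resulting rates in one case.

**Table 1.** Minimax rates for $d=1$, $\gamma=\infty$, $\alpha=1/5$, $\beta=1/20$

| Variation of concentrations | Estimation | Testing |
|---|---|---|
| $N\ge n^{2/3}$ | $(nN)^{-1/6}$ | $(nN)^{-1/6}$ |
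| $n^{1/2}\le N\le n^{2/3}$ | $N^{-5/12}$ | $(nN)^{-1/6}$ |
| $1\le N\le n^{1/2}$ | $N^{-5/12}$ | $N^{-1/2}$ |

## 6 Conclusion

Under the assumptions of Theorem 1 we have found the minimax rates for estimating and for detecting the difference of two regression functions in a mixture with varying concentrations. The concentrations enter the rates only through $n\det\mathbf\Gamma_n$. When they vary substantially, hidden labels do not change the rates. When they vary weakly, the pooled sample compensates in part, and the term $r_3$ is the limit of this compensation for rough models.

The estimator uses the smoothness orders, and adaptation to them is not treated here. The rates for a rougher pooled density, and for errors independent of the regressor, are also not determined by our results.
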